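\documentclass[11pt,twocolumn,twoside]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{{\bf Theorem}}
\newtheorem{coro}[thm]{{\bf Corollary}}
\newtheorem{lem}[thm]{{\bf Lemma}}

\begin{document}

\title{A Linear Algebra Proof of the Conditions for Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the recovery of a $k$-sparse signal ${\bf x}$, up to global phase, from the magnitudes ${\bf y}=|{\bf Ax}|$. Ak\c{c}akaya and Tarokh, and independently Wang and Xu, showed that a generic matrix ${\bf A}$ with $m$ rows determines every such signal if $m\geq 2k$ over ${\mathbb R}$, or if $m\geq 4k-2$ over ${\mathbb C}$. We give one short, self-contained proof of both results. It has no case analysis on the supports and uses no dimension theory. It rests on two facts: a homogeneous linear system with more unknowns than equations has a non-zero solution, and a non-zero factor can be cancelled from a polynomial identity.
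\end{abstract}

\section{Introduction} \label{sec:intro}

\IEEEPARstart{L}{et} ${\mathbb H}$ stand for ${\mathbb R}$ or ${\mathbb C}$, and suppose that a signal ${\bf x}\in{\mathbb H}^n$ is observed through a matrix ${\bf A}\in{\mathbb H}^{m\times n}$ as
\begin{equation} \label{meas-model}
{\bf y}=|{\bf Ax}|,
\end{equation}
with the absolute value taken entry by entry. Recovering ${\bf x}$ from ${\bf y}$ is the phase retrieval problem, which originates in crystallography and optics \cite{Millane}.

For unrestricted signals, Balan, Casazza and Edidin proved uniqueness up to global phase from $2n-1$ generic real measurements or $4n-2$ generic complex ones \cite{Balan}. The second number was later lowered to $4n-4$ \cite{Conca}.

For signals with at most $k$ non-zero entries, the first bounds of this kind were $4k-1$ over ${\mathbb R}$ and $8k-2$ over ${\mathbb C}$ \cite{Voroninski,Ohlsson}. Ak\c{c}akaya and Tarokh \cite{AT} and Wang and Xu \cite{WX} reduced them to $2k$ and $4k-2$. In the real case, both papers compute ranks of block matrices, in cases that depend on a sign pattern and on the overlap of two supports. In the complex case, both adapt the dimension count of \cite{Balan}. The argument of \cite{AT} takes place in a product of Grassmannians and is written for disjoint supports.

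The complex argument of \cite{WX} is the simplest earlier proof that we know, and it adapts to ${\mathbb R}$. It bounds the dimension of the set of triples $({\bf A},{\bf x},{\bf z})$ in which ${\bf A}$ confuses ${\bf x}$ with ${\bf z}$, and then projects onto ${\bf A}$. Its brevity relies on the dimension theory of semi-algebraic sets \cite{BCR}. One needs to know that the dimension of a family is bounded by those of its base and fibers, that a projection is semi-algebraic and of no larger dimension, and that Zariski closure preserves dimension. Later general theorems on generic measurements \cite{WX2,DG,Amir} also rest on dimension theory.

In this note, we replace that theory by linear algebra. We solve a linear system to find a polynomial relation among the $m$ differences of squared measurements of two signals. We then show, by cancelling one factor for each row, that the first non-zero coefficient of the relation vanishes at every matrix that confuses two such signals. Overlapping supports need no separate treatment, and the field enters only through the number of parameters. Section \ref{sec:results} contains the statements and Section \ref{sec:proof} the proofs, which invoke no cited result. Section \ref{sec:conc} records the origin of the ingredients and gives an extension.

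\section{Problem Statement and Main Results} \label{sec:results}

Fix $1\leq k\leq n$. A vector ${\bf x}$ is $k$-sparse if the number $\|{\bf x}\|_0$ of its non-zero entries is at most $k$. We write ${\bf x}\sim{\bf z}$ if ${\bf z}=c{\bf x}$ for some $c\in{\mathbb H}$ with $|c|=1$. We say that ${\bf A}$ \emph{recovers $k$-sparse signals} if
$$|{\bf Ax}|=|{\bf Az}| \;\Longrightarrow\; {\bf x}\sim{\bf z}$$
for all $k$-sparse ${\bf x},{\bf z}\in{\mathbb H}^n$. In that case every $k$-sparse ${\bf x}$ is, up to global phase, the only solution of
\begin{equation} \label{opt-ell0}
\min \|{\bf z}\|_0 \quad \textrm{s. t.} \quad |{\bf Az}|=|{\bf Ax}|,
\end{equation}
since any minimizer is itself $k$-sparse.

By a polynomial on ${\mathbb H}^n$ or ${\mathbb H}^{m\times n}$ we mean a real polynomial in the real coordinates, which for ${\mathbb H}={\mathbb C}$ are the real and imaginary parts of the entries. A property holds for \emph{generic} ${\bf A}$ if it holds outside the zero set of a non-zero polynomial, that is, on a dense Zariski-open set as in \cite{Balan,AT}.\footnote{Real coordinates are essential here. For $n\geq2$, every matrix with entries of modulus one confuses the first two standard basis vectors, and no non-zero holomorphic polynomial vanishes on all such matrices.} We prove the following results of \cite{AT,WX}.

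\begin{thm} \label{thm-real}
If $m\geq 2k$, then a generic ${\bf A}\in{\mathbb R}^{m\times n}$ recovers $k$-sparse signals.
\end{thm}

This bound is exact, apart from the non-sparse case $k=n$, where $2n-1$ rows are enough \cite{Balan}.

\begin{coro} \label{coro-real}
Let $k<n$. A matrix in ${\mathbb R}^{m\times n}$ that recovers $k$-sparse signals exists if and only if $m\geq 2k$.
\end{coro}

The complex counterpart of Theorem \ref{thm-real} reads:

\begin{thm} \label{thm-complex}
If $m\geq 4k-2$, then a generic ${\bf A}\in{\mathbb C}^{m\times n}$ recovers $k$-sparse signals.
\end{thm}

\section{Proof of Main Results} \label{sec:proof}

\subsection{Notation}

The rows of ${\bf A}$ are ${\bf a}_1,\dots,{\bf a}_m$. We use ${\bf v}$ for a variable row in ${\mathbb H}^n$, and ${\bf V}$ for a variable $m\times n$ matrix with rows ${\bf v}_1,\dots,{\bf v}_m$. The standard basis rows are ${\bf e}_1,\dots,{\bf e}_n$. Exponent vectors $\alpha=(\alpha_1,\dots,\alpha_m)$ are ordered lexicographically: $\alpha\succeq\beta$ means that $\alpha=\beta$, or that $\alpha_i>\beta_i$ at the first index $i$ where they differ.

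\subsection{An Elimination Lemma}

\begin{lem} \label{lem-main}
Let $f({\bf u},{\bf v})$ be a polynomial in ${\bf u}\in{\mathbb R}^s$ and ${\bf v}\in{\mathbb H}^n$, and let $m>s$. There is a non-zero polynomial $F$ on ${\mathbb H}^{m\times n}$ with the following property. If, for some ${\bf u}$, the polynomial $q=f({\bf u},\cdot)$ is non-zero and vanishes at every row of ${\bf A}$, then $F({\bf A})=0$.
\end{lem}

\begin{proof}
\emph{Step 1: find a relation.} Let $d\geq1$ bound the degree of $f$, and fix an integer $D>(dm)^s$. We seek polynomials $F_\alpha$, indexed by $\alpha\in\{0,\dots,D-1\}^m$ and not all zero, such that
\begin{equation} \label{eq-relation}
\sum_{\alpha}F_\alpha({\bf V})\prod_{i=1}^m f({\bf u},{\bf v}_i)^{\alpha_i}=0
\end{equation}
identically in ${\bf u}$ and ${\bf V}$. Each product has degree less than $dmD$ in each coordinate of ${\bf u}$. Setting the coefficient of every monomial in ${\bf u}$ to zero therefore gives at most $(dmD)^s<D^m$ homogeneous linear equations in the $D^m$ unknowns $F_\alpha$. They have a non-zero solution over the field of rational functions of ${\bf V}$, and we clear its denominators. Let $\beta$ be the lexicographically first index with $F_\beta\neq0$, and put $F=F_\beta$.

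\emph{Step 2: cancel and substitute.} Take ${\bf u}$, $q$ and ${\bf A}$ as in the statement. Then (\ref{eq-relation}) becomes an identity in ${\bf V}$ alone,
$$\sum_{\alpha\succeq\beta}F_\alpha({\bf v}_1,\dots,{\bf v}_m)\prod_{i=1}^m q({\bf v}_i)^{\alpha_i}=0.$$
Every term has $\alpha_1\geq\beta_1$. Cancel the non-zero polynomial $q({\bf v}_1)^{\beta_1}$, and then set ${\bf v}_1={\bf a}_1$. Since $q({\bf a}_1)=0$, the terms with $\alpha_1>\beta_1$ disappear, leaving
$$\sum_{\substack{\alpha\succeq\beta\\ \alpha_1=\beta_1}}F_\alpha({\bf a}_1,{\bf v}_2,\dots,{\bf v}_m)\prod_{i=2}^m q({\bf v}_i)^{\alpha_i}=0.$$
Every term now has $\alpha_2\geq\beta_2$, so we can cancel $q({\bf v}_2)^{\beta_2}$ and set ${\bf v}_2={\bf a}_2$, and so on. After $r$ rounds, the sum runs over those $\alpha\succeq\beta$ that agree with $\beta$ in the first $r$ places. After $m$ rounds, the identity reads $F_\beta({\bf A})=0$.
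\end{proof}

\subsection{Proof for the Real and Complex Cases} \label{sub:both}

We prove Theorems \ref{thm-real} and \ref{thm-complex} together. Let ${\cal I},{\cal J}\subseteq\{1,\dots,n\}$ have $k$ elements each, and let $j\in{\cal I}$. Say that a pair $({\bf x},{\bf z})$ has \emph{type} $({\cal I},{\cal J},j)$ if ${\bf x}$ vanishes outside ${\cal I}$, ${\bf z}$ vanishes outside ${\cal J}$, and
$$x_j=1,\qquad z_{\min{\cal J}}\in{\mathbb R}.$$
The free real coordinates of such a pair form a vector ${\bf u}\in{\mathbb R}^s$, where
$$s=\begin{cases}(k-1)+k=2k-1, & {\mathbb H}={\mathbb R},\\ (2k-2)+(2k-1)=4k-3, & {\mathbb H}={\mathbb C}.\end{cases}$$
In both theorems $m>s$. For each of the finitely many types, apply Lemma \ref{lem-main} to
\begin{equation} \label{eq-f}
f({\bf u},{\bf v})=|{\bf vx}|^2-|{\bf vz}|^2,
\end{equation}
and let $G\neq0$ be the product of the resulting polynomials. It remains to show that $G({\bf A})=0$ whenever $|{\bf Ax}|=|{\bf Az}|$ for some $k$-sparse ${\bf x}\not\sim{\bf z}$.

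By symmetry we may assume that some $x_j\neq0$. Dividing both vectors by $x_j$, and multiplying ${\bf z}$ by a scalar of modulus one, we may further assume that the pair has one of the above types. Let ${\bf u}$ be its coordinate vector. Then $q=f({\bf u},\cdot)$ vanishes at every row of ${\bf A}$. If $q$ were the zero polynomial, $q({\bf e}_j)=0$ would give $|z_j|=1$, and $q({\bf e}_l-x_l{\bf e}_j)=0$ would give $z_l=z_jx_l$ for every $l$, contrary to ${\bf x}\not\sim{\bf z}$. Hence $G({\bf A})=0$ by Lemma \ref{lem-main}. \hfill$\square$

\subsection{Proof of Necessity in the Real Case}

Corollary \ref{coro-real} also asserts that every real ${\bf A}$ fails when $k<n$ and $m\leq2k-1$. For completeness we include the argument of \cite[Theorem 2.1]{WX}.

Keeping only $k+1$ columns, we may assume $n=k+1$. Split the rows into a group of at most $k$ and a group of at most $k-1$. The first group annihilates a vector ${\bf p}\neq{\bf 0}$, and the second annihilates a two-dimensional subspace ${\cal W}$. For some indices $i\neq j$, the map ${\bf w}\mapsto(w_i,w_j)$ takes ${\cal W}$ onto ${\mathbb R}^2$. Choose ${\bf w}\in{\cal W}$ with $(w_i,w_j)=(-p_i,p_j)$, or with $(w_i,w_j)=(0,1)$ if $p_i=p_j=0$.

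Each of ${\bf x}={\bf p}+{\bf w}$ and ${\bf z}={\bf p}-{\bf w}$ has a zero entry, so both are $k$-sparse. Every row annihilates ${\bf p}$ or ${\bf w}$, so $|{\bf Ax}|=|{\bf Az}|$. Finally ${\bf x}\neq\pm{\bf z}$, because ${\bf p}$ and ${\bf w}$ are non-zero. \hfill$\square$

\section{Discussion and Conclusion} \label{sec:conc}

We have derived the bounds $2k$ and $4k-2$ from one linear system and $m$ cancellations. The proof produces the exceptional polynomial $G$ directly, so no further step is needed to pass from an almost-everywhere statement to a Zariski-open one.

Several ingredients are due to others. The normalization in Section \ref{sub:both} and the count $4k-3$ are those of \cite{WX}. The statement of Lemma \ref{lem-main} is known in substance. It is a polynomial form of the finite witness theorem \cite{DG,Amir}, and is closely related to the correct test sequences of Heintz and Schnorr \cite{HS} and to the identifiability theorem of \cite{GGU}. Step 1 is the classical counting proof that $m>s$ polynomials in $s$ variables are algebraically dependent; see \cite{Perron} for a sharp form. The link between the constant terms of such relations and the solvability of the equations is studied in \cite{Kayal,GSS}.

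The constant term alone does not suffice here. If $j\in{\cal I}\cap{\cal J}$, the type contains a pair with ${\bf x}={\bf z}$, which forces $F_{(0,\dots,0)}=0$ in (\ref{eq-relation}). Step 2 overcomes this, using the fact that each factor $q({\bf v}_i)$ has its own variables. Passing to a lowest non-zero coefficient recalls Canny's treatment of identically vanishing resultants \cite{Canny}, and working through the rows in turn recalls the hybrid arguments of polynomial identity testing \cite{KI}. Our contribution is Step 2 and its use in place of the dimension count. We have not seen this argument in the literature.

The same proof applies to structured rows. Put ${\bf v}=(1,t,\dots,t^{n-1})$ in (\ref{eq-f}), and apply Lemma \ref{lem-main} with the single variable $t\in{\mathbb H}$ in place of ${\bf v}$. Then $q(t)=|X(t)|^2-|Z(t)|^2$, where $X(t)=\sum_l x_lt^{l-1}$ and $Z(t)=\sum_l z_lt^{l-1}$. If $q=0$, the rational function $Z/X$ has modulus one on ${\mathbb H}$ and is therefore constant, so ${\bf x}\sim{\bf z}$. Thus Theorems \ref{thm-real} and \ref{thm-complex} also hold for Vandermonde matrices with generic nodes in ${\mathbb H}$.

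The linear system in Step 1 is exponentially large, so the proof does not give an efficient test for a particular matrix. Nor does it address the conjecture of \cite{WX} that, for $k<n$, no complex matrix with fewer than $4k-2$ rows recovers $k$-sparse signals.

\end{document}
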